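# The Price of an Unknown Working Matrix in Transfer Learning with Random Feature Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based transfer learning links partially observed sources to the target through a working matrix. We ask what is lost when a good working matrix exists but is unknown. We study Gaussian linear models in dimension $p$, with a bounded target coefficient vector and a working matrix of condition number at most $\kappa$. There are $K$ sources, each with more than $2p$ observations and $\ell_2$ bias at most $h\le1$. Source $k$ observes each covariate independently with a known probability $q_k\in[a,b]\subset(0,1)$.

Suppose that the $q_k$ are spread over $[a,b]$ and that $p$ is sufficiently large given $K$, $h$ and the $q_k$. Then the minimax squared error with $n_0$ target observations is
$$\min\{p/n_0,\ (K^{-1}+h^2)^{\alpha}\},$$
up to powers of $\log K$. The exponent $\alpha\in(0,1)$ is a harmonic measure in an ellipse determined by $\kappa$. The second term is attained in every dimension by a signed average of the source least squares fits, with no imputation and no target data. If instead all $q_k$ are equal and $n_0\le p$, the error in sufficiently high dimension exceeds a constant independent of $K$.

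## 1 Introduction

Data sets collected for related purposes often record different covariates. A regression fitted to one of them has omitted-variable bias, which persists however large the sample is. Transfer learning methods remove this bias by modelling the relation between the missing and the observed covariates.

Zheng, Huang and Zhao (2026) describe that relation by a positive definite *working matrix* $B$. A source observing the covariates in $\Theta_k$ is imputed with the projection matrix
$$P_B^{(k)}=(B_{\Theta_k,\Theta_k})^{-1}B_{\Theta_k,\bullet}.$$
Their error bounds improve as the source coefficient $\theta^{(k)}$ approaches $P_B^{(k)}\beta^{(0)}$, where $\beta^{(0)}$ is the target coefficient. They therefore do not require $B$ to be a covariance matrix. They regard it as a tuning parameter, and cross-validate it over a two-parameter family.

This raises a question. *Suppose that some well-conditioned working matrix makes every source bias small. How much of the benefit can be obtained without knowing that matrix?*

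The question presents three difficulties. First, $B$ has of order $p^2$ entries and the source coefficients supply at most $Kp$ equations, so $B$ cannot be recovered when $p\gg K$. Second, a small target sample cannot validate so many parameters. Third, a lower bound must cover nonlinear uses of source coefficients that may be known almost exactly.

Several methods obtain the projection matrices from covariate data. Kundu, Tang and Chatterjee (2019) use a reference sample, and Zhao et al. (2023) use the target sample. Cheng, Cheng and Duchi (2023) have each source transmit its covariance matrix. Risebrow and Berrett (2026) derive minimax rates from individual-level data under a common distribution. These results do not cover a working matrix that cannot be estimated.

Our estimator draws on other work. LeJeune, Javadi and Baraniuk (2020) showed, for isotropic designs, that averaging least squares fits over random feature sets acts as a regularizer. Removing a bias by extrapolating in the parameter that causes it is classical (Cook and Stefanski, 1994; Bach, 2020). Fractional exponents are familiar in noisy analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020). Lu (2026) found an elliptic-integral exponent for estimating a linear functional from one fully observed sample with $p>n$.

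### 1.1 Contributions

All results concern the Gaussian model with random feature sets described in the abstract and in Section 2.1, or its variant in Theorem 4.

First, we show that transfer is possible without a working matrix. If the inclusion probabilities are spread out, a fixed linear combination of the source fits has risk $(K^{-1}+h^2)^\alpha$, up to logarithms, in every dimension (Theorem 1).

Second, we show that $\alpha$ is optimal in sufficiently high dimension, among all procedures with access to all the data (Theorem 2). With $B$ known and large sources, the risk is $O(e^{-aK/8}+h^2)$. When $n_0\le p$, ignorance of $B$ therefore turns exponential decay in $K$ into $K^{-\alpha}$, and turns $h^2$ into $h^{2\alpha}$.

Third, we show that in this regime the feature spaces must differ in *size*. With $m$ distinct inclusion probabilities the risk is at least $ce^{-Cm}$, whatever the number of sources (Theorem 3). These conclusions also hold when $B$ is a common covariance matrix, the sources release only their coefficients, and $n_0\le p$ (Theorem 4).

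### 1.2 Organization and notation

Section 2 gives the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. Proofs are in Appendix A.

We write $[K]=\{1,\dots,K\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\operatorname{sym}(A)=(A+A^\top)/2$. We fix $\kappa>1$ and $0<a<b<1$. Positive constants $c,C$ depend only on $\kappa,a,b$, and on $c_0$ when Condition 4 is assumed.

Let $\mathcal B_\kappa$ be the set of symmetric matrices, of any size, with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Put
$$\rho=\rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \mathsf T_d(z)=T_d(2z-1),$$
where $T_d$ is the Chebyshev polynomial of degree $d$.

## 2 Transfer learning without a working matrix

### 2.1 Random feature spaces and projection matrices

Vectors indexed by $\Theta\subseteq[p]$ are padded with zeros to length $p$. Let $B_\Theta^-$ be $(B_{\Theta,\Theta})^{-1}$ padded with zeros, with $B^-_\emptyset=0$, and put
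$$P_B^\Theta=B_\Theta^-B,\qquad P_B^{(k)}=P_B^{\Theta_k}.$$
These matrices are unchanged when $B$ is rescaled, so $\mathcal B_\kappa$ represents all working matrices of condition number at most $\kappa$. For $B\in\mathcal B_\kappa$ we have $\|B_\Theta^-\|\le\sqrt\kappa$. Also $\|P_B^\Theta\|\le\sqrt\kappa$, since $P_B^\Theta$ is an orthogonal projection for the inner product defined by $B$.

**Condition 1.** The events $\{j\in\Theta_k\}$, for $j\in[p]$ and $k\in[K]$, are independent. They have known probabilities $q_k\in[a,b]$.

**Condition 2.** Given the feature sets, the observations are independent and satisfy
$$y_i^{(0)}=(x_i^{(0)})^\top\beta^{(0)}+\epsilon_i^{(0)}\quad(i\in[n_0]),\qquad 
y_i^{(k)}=(\tilde x_i^{(k)})^\top\theta^{(k)}+\epsilon_i^{(k)}\quad(i\in[n_k]).$$
The target observes all $p$ covariates, and source $k$ observes those in $\Theta_k$. Within each domain the observed covariates are i.i.d. centered Gaussian with covariance in $\mathcal B_\kappa$. The errors are standard normal and independent of the covariates. Finally, $n_k\ge2p+1$ for $k\in[K]$.

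**Condition 3.** We have $\|\beta^{(0)}\|\le1$, and there is $B\in\mathcal B_\kappa$ for which
$$\delta^{(k)}=\theta^{(k)}-P_B^{(k)}\beta^{(0)}\quad\text{satisfies}\quad\|\delta^{(k)}\|\le h,\qquad k\in[K].$$
Here $h\in[0,1]$, and the pair $(B,\beta^{(0)})$ does not depend on the feature sets.

Define the minimax risk
$$\mathfrak R=\inf_{\widehat\beta}\ \sup\ \mathbb E\|\widehat\beta-\beta^{(0)}\|^2.$$
The supremum is over all models satisfying Conditions 1–3, and the expectation includes the feature sets. An estimator may use the feature sets, all observations, $\kappa$ and $h$, but not $B$.

**Remark 1.** Zheng, Huang and Zhao measure $\delta^{(k)}$ in the $\ell_1$ norm. Our upper bounds hold under that stronger constraint too. Our lower bounds with $h=0$ do not depend on the norm.

The following benchmark shows what knowledge of $B$ provides.

**Proposition 1.** Under Conditions 1–3, an estimator that uses $B$ has risk at most
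$$C\Big(e^{-aK/8}+h^2+\frac{p}{K\min_{k\ge1}n_k}\Big).$$

### 2.2 The mean projection matrix

Let $\Theta$ contain each index independently with probability $q$, and define
$$M_B(q)=\mathbb E\,P_B^\Theta .$$
Up to the bias $\delta^{(k)}$, source $k$ gives a noisy value of the curve $q\mapsto M_B(q)\beta^{(0)}$ at $q_k$. Since $M_B(1)=I$ for every $B$, the target is the value of this curve at $q=1$.

The curve is a polynomial whose degree can be as large as $p$. Its smoothness, however, does not depend on $p$.

**Proposition 2.** For every $p$ and $B\in\mathcal B_\kappa$,
$$M_B(q)=\sum_{d\ge0}A_d\,\mathsf T_d(q)\qquad\text{with}\qquad \|A_d\|\le\frac{4\rho^{d-1}}{1-\rho}.$$

### 2.3 The extrapolation estimator

Put
$$\tau=\max\{K^{-1/2},h\},\qquad \Lambda=\log(e/\tau).$$

*Step 1.* Compute the least squares estimator $\widehat\theta^{(k)}$ in each source, and pad it with zeros.

*Step 2.* Let $w\in\mathbb R^K$ minimize the strictly convex quadratic
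$$J(w)=\sum_{d\ge0}(1+d)^2\rho^{2d}\Big\{1-\sum_{k=1}^Kw_k\mathsf T_d(q_k)\Big\}^2+K\tau^2\|w\|^2 .$$

*Step 3.* Return $\widehat\beta_{\rm ex}=\sum_kw_k\widehat\theta^{(k)}$.

The weights solve a $K\times K$ linear system that involves only $\kappa$, $h$ and the $q_k$.

## 3 Properties of the estimator

### 3.1 Preliminaries and regularity conditions

Consider the ellipse with foci $0$ and $1$,
$$E_\kappa=\{z\in\mathbb C:|z|+|1-z|<\ell_\kappa\},\qquad \ell_\kappa=\frac{\kappa+1}{\kappa-1}.$$
Let $u_\kappa$ be the harmonic function on $E_\kappa\setminus[a,b]$ with boundary values $1$ on $[a,b]$ and $0$ on $\partial E_\kappa$. Our exponent is the harmonic measure
$$\alpha=\alpha_\kappa=u_\kappa(1)\in(0,1).$$

The upper bound requires the inclusion probabilities to be spread out.

**Condition 4.** For a constant $c_0>0$, every interval $I\subseteq[a,b]$ contains at least $c_0K|I|-\sqrt K/c_0$ of the $q_k$.

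Equally spaced points satisfy this with $c_0=1/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, independent draws from a density bounded below on $[a,b]$ satisfy it with probability close to one if $c_0$ is small.

### 3.2 Theoretical results

**Theorem 1 (Upper bound).** Under Conditions 1–4, for every $p$,
$$\mathbb E\|\widehat\beta_{\rm ex}-\beta^{(0)}\|^2\le C\Lambda^3\tau^{2\alpha}.$$
Consequently $\mathfrak R\le C\min\{p/n_0,\ \Lambda^3\tau^{2\alpha}\}$.

Below, $p_0$ is a finite threshold. It may depend on $\kappa,a,b,K,h$ and $q_1,\dots,q_K$, but not on any sample size.

**Theorem 2 (Lower bound).** Under Conditions 1–3, for all $p\ge p_0$,
$$\mathfrak R\ge c\min\{p/n_0,\ \Lambda^{-12}\tau^{2\alpha}\}.$$

Since $\tau^2\asymp K^{-1}+h^2$ and $\Lambda\le\log(e\sqrt K)$, the two theorems give the rate in the abstract. Under their conditions, no rule for tuning $B$ improves in the worst case on the better of target-only estimation and $\widehat\beta_{\rm ex}$, apart from logarithms. This remains true for arbitrarily large source samples.

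**Theorem 3 (Few distinct sizes).** Under Conditions 1–3, suppose that the $q_k$ take at most $m$ distinct values. Then for every $K$, every $h\in[0,1]$ and all $p\ge p_0$,
$$\mathfrak R\ge c\min\{p/n_0,\ e^{-Cm}\}.$$

The working matrix in Condition 3 need not be related to the covariate distributions. The same rates arise when it is their common covariance and the sources share only their coefficients.

**Theorem 4 (Common covariance).** Assume Condition 1, $n_0\le p$, and $n_k\ge2p+1$ for $k\in[K]$. In domain $k=0,\dots,K$, let the observations be independent copies of
$$x\sim N(0,B),\qquad y=x^\top\beta^{(k)}+\epsilon,$$
with $\epsilon\sim N(0,1)$ independent of $x$. Suppose that $B\in\mathcal B_\kappa$, $\|\beta^{(0)}\|\le1$ and $\|\beta^{(k)}-\beta^{(0)}\|\le h\le1$, and that the parameters and observations do not depend on the feature sets. The target sample is available, and source $k$ releases only $\Theta_k$ and $\widehat\theta^{(k)}$.

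Then the conclusions of Theorems 2 and 3 hold for the minimax risk of this experiment, the latter when the $q_k$ take at most $m$ values. Under Condition 4, so does the conclusion of Theorem 1.

The lower bounds rest on two propositions. Let $\mathcal F_\kappa$ be the set of functions $q\mapsto v^\top M_B(q)\beta$ on $[0,1]$, where $B\in\mathcal B_\kappa$ has any size and $\|v\|,\|\beta\|\le1$. Let $\overline{\mathcal F}_\kappa$ be its closure in the topology of pointwise convergence. Let $\mathcal H_\kappa$ be the set of holomorphic functions on $E_\kappa$ that are bounded by one, are real on the real axis, and vanish at $0$.

The first proposition is a converse to Proposition 2. It shows that $E_\kappa$ is the right domain.

**Proposition 3.** Let $(1+\kappa)/2\le\kappa_2<\kappa_1\le\kappa$. Then $c(\kappa_1-\kappa_2)^4f\in\overline{\mathcal F}_{\kappa_1}$ for every $f\in\mathcal H_{\kappa_2}$.

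The second shows that a curve which is hard to extrapolate defeats every estimator, including nonlinear ones.

**Proposition 4.** Let $(1+\kappa)/2\le\kappa_1<\kappa$. Suppose that $g\in\mathcal F_{\kappa_1}$ satisfies $g(1)>0$ and $\max_k|g(q_k)|\le\tau$. Then, for all $p$ above a threshold independent of the sample sizes,
$$\mathfrak R\ge c\min\{p/n_0,\ (\kappa-\kappa_1)^4g(1)^2\}.$$

## 4 Discussion

Variation in the sizes of the source feature spaces can replace knowledge of the working matrix, at the price of the exponent $\alpha$. This price can be high. The map $z=\cos^2(\phi/2)$ carries the strip $|\operatorname{Im}\phi|<\log(1/\rho)$ onto $E_\kappa$. The rectangle $|\operatorname{Re}\phi|<\arccos(2b-1)$ in that strip avoids the preimage of $[a,b]$. So $\alpha$ is at most the harmonic measure of the rectangle's vertical sides at its center, which decays exponentially in $\sqrt\kappa$. For ill-conditioned problems, covariance information is therefore very valuable.

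The results have several limitations. We have not quantified $p_0$. Some threshold is needed, because for fixed $p$ and large $K$ some sources observe every covariate. The upper and lower bounds differ by logarithmic factors, and the weights use $\kappa$ and $h$. The lower bounds do not cover sparse targets. The study is theoretical and reports no experiments.

## Appendix A. Proofs

Write $\xi_k=\widehat\theta^{(k)}-\theta^{(k)}$. Given the feature sets, the $\xi_k$ are independent and centered. The formula for the mean of an inverse Wishart matrix gives
$$\mathbb E(\|\xi_k\|^2\mid\Theta_1,\dots,\Theta_K)\le\frac{\sqrt\kappa\,p}{n_k-p-1}\le\sqrt\kappa\min\{1,3p/n_k\}.\tag{1}$$

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $\gamma=B\beta^{(0)}$ and $\Xi_j=\{k:j\in\Theta_k\}$. For $k\in\Xi_j$ we have $(BP_B^{(k)}\beta^{(0)})_j=\gamma_j$. Let $\widehat\gamma_j$ be the average of $(B\widehat\theta^{(k)})_j$ over $k\in\Xi_j$ if $|\Xi_j|\ge aK/2$, and zero otherwise. By Chernoff's bound, the second case has probability at most $e^{-aK/8}$. Hence
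$$\mathbb E\|\widehat\gamma-\gamma\|^2\le e^{-aK/8}\|\gamma\|^2+\frac2{aK}\sum_k\mathbb E\|B\delta^{(k)}\|^2+\frac4{a^2K^2}\sum_k\mathbb E\|B\xi_k\|^2 .$$
By (1), the estimator $B^{-1}\widehat\gamma$ has the stated risk. ∎

*Proof of Proposition 2.* We use the change of variables of the modulus method for linear complementarity problems (see Bai, 2010). Let $S$ be diagonal, with entries $+1$ on $\Theta$ and $-1$ elsewhere. Let $F=(B+I)^{-1}(B-I)$, so that $\|F\|\le\rho$.

For $\theta=P_B^\Theta\beta$, the vector $B(\beta-\theta)$ vanishes on $\Theta$. Thus $z=\theta+B(\beta-\theta)$ satisfies
$$\theta=\tfrac12(I+S)z,\qquad B(\beta-\theta)=\tfrac12(I-S)z.$$
Eliminating $\theta$ gives $(I+FS)z=(I+F)\beta$. Therefore
$$P_B^\Theta=\sum_{t\ge0}\tfrac12(I+S)(-FS)^t(I+F).$$
Term $t$ has norm at most $2\rho^t$ and has degree at most $t+1$ in the signs. Its expectation is a polynomial in $q$ of degree at most $t+1$, bounded in norm by $2\rho^t$ on $[0,1]$. Its Chebyshev coefficients therefore have norm at most $4\rho^t$. Only terms with $t\ge d-1$ contribute to $A_d$. ∎

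### A.2 Harmonic measure and the proof of Theorem 1

Write $2z-1=(\omega+\omega^{-1})/2$ with $|\omega|\ge1$. Then $E_\kappa=\{|\omega|<1/\rho_\kappa\}$ and $|\mathsf T_d(z)|\le|\omega|^d$.

Let $\kappa'<\kappa''$. The maximum principle gives $u_{\kappa'}\le1-\log|\omega|/\log(1/\rho_{\kappa'})$ on $E_{\kappa'}\setminus[0,1]$. Applying the principle again, to $u_{\kappa'}-u_{\kappa''}$ on $E_{\kappa''}\setminus[a,b]$, yields
$$0\le\alpha_{\kappa'}-\alpha_{\kappa''}\le1-\frac{\log\rho_{\kappa''}}{\log\rho_{\kappa'}}\le C(\kappa''-\kappa')\tag{2}$$
for $\kappa',\kappa''\in[(1+\kappa)/2,\kappa+1]$.

**Lemma A.1.** Under Condition 4, $J^*:=\min_wJ(w)\le C\Lambda^3\tau^{2\alpha}$.

*Proof.* Since $J(0)\le C$ and $\tau\ge K^{-1/2}$, we may assume that $K$ exceeds a constant.

Put $\varphi(q)=((1+d)\rho^d\mathsf T_d(q))_{d\ge0}\in\ell^2$, and let $e=\varphi(1)-\sum_kw_k\varphi(q_k)$ at the minimizer. The first-order conditions are $\langle e,\varphi(q_k)\rangle=K\tau^2w_k$. They imply
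$$\langle e,\varphi(1)\rangle=\|e\|^2+K\tau^2\|w\|^2=J^*.$$
Define $f=\langle e,\varphi(\cdot)\rangle/\sqrt{J^*}$. Then
$$f=\sum_df_d(1+d)\rho^d\mathsf T_d,\qquad\sum_df_d^2\le1,\qquad\sum_kf(q_k)^2\le K\tau^2,\qquad f(1)^2=J^*.$$

Truncate the series at degree $d_0=\lceil C\Lambda\rceil$. This gives a polynomial $Q$ with $|f-Q|\le\tau$ on $[0,1]$, so $\sum_kQ(q_k)^2\le4K\tau^2$. By Markov's inequality for polynomials, $|Q|$ is at least half its maximum over $[a,b]$ on a subinterval of length $(b-a)/(4d_0^2)$. By Condition 4 and $\Lambda\le\log(e\sqrt K)$, this subinterval contains at least $cK/\Lambda^2$ of the $q_k$. Hence $|f|\le C\Lambda\tau$ on $[a,b]$.

Let $\kappa'=\kappa+1/\Lambda$. On $E_{\kappa'}$, the Cauchy–Schwarz inequality gives
$$|f|^2\le\sum_d(1+d)^2(\rho_\kappa/\rho_{\kappa'})^{2d}\le C\Lambda^3.$$
Since $\log|f|$ is subharmonic, the two bounds imply
$$|f(1)|\le(C\Lambda\tau)^{\alpha_{\kappa'}}(C\Lambda^{3/2})^{1-\alpha_{\kappa'}}\le C\Lambda^{3/2}\tau^{\alpha}.$$
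The last step uses (2) and $\tau^{-1/\Lambda}\le e$. ∎

**Lemma A.2.** For $\kappa'\in[(1+\kappa)/2,\kappa]$, there is $f\in\mathcal H_{\kappa'}$ with $|f|\le\tau$ on $[a,b]$ and $f(1)\ge c\tau^{\alpha_{\kappa'}}$.

*Proof.* Let $\Phi$ map $E_{\kappa'}\setminus[a,b]$ conformally onto $\{1<|z|<R\}$, with the slit corresponding to the unit circle and $\Phi(1)>0$. Uniqueness gives $\Phi(\bar z)=\overline{\Phi(z)}$. Since $u_{\kappa'}=1-\log|\Phi|/\log R$, we have $\Phi(1)=R^{1-\alpha_{\kappa'}}$.

The boundary values of $\Phi$ on the two sides of the slit are conjugate and have modulus one, so they are reciprocal. Hence $\Phi^n+\Phi^{-n}$ extends continuously, and thus holomorphically, to $E_{\kappa'}$. Take
$$f(z)=\frac{z\{\Phi(z)^n+\Phi(z)^{-n}\}}{2\ell_{\kappa'}R^n},$$
where $n$ is the least positive integer with $R^{-n}\le\tau$. Then $f\in\mathcal H_{\kappa'}$, $|f|\le\tau$ on $[a,b]$, and $f(1)\ge(\tau/R)^{\alpha_{\kappa'}}/(2\ell_{\kappa'})$. Both $R$ and $\ell_{\kappa'}$ decrease with $\kappa'$, so they are bounded. ∎

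*Proof of Theorem 1.* Decompose
$$\widehat\beta_{\rm ex}-\beta^{(0)}=\Big\{\sum_kw_kM_B(q_k)-I\Big\}\beta^{(0)}+\sum_kw_k\{P_B^{(k)}-M_B(q_k)\}\beta^{(0)}+\sum_kw_k\xi_k+\sum_kw_k\delta^{(k)}.$$
By Proposition 2 and the Cauchy–Schwarz inequality, the first term has norm at most
$$C\sum_d\rho^d\Big|1-\sum_kw_k\mathsf T_d(q_k)\Big|\le C\sqrt{J^*}.$$
The second and third terms are sums of uncorrelated centered vectors. Their second moments are at most $\kappa\|w\|^2$ and, by (1), $\sqrt\kappa\|w\|^2$. The fourth has squared norm at most $Kh^2\|w\|^2$.

As $K\tau^2=\max\{1,Kh^2\}$, the risk is at most $CJ^*$, and Lemma A.1 applies. The bound $Cp/n_0$ is attained by target least squares if $n_0\ge2p+1$, and by the zero estimator otherwise. ∎

### A.3 Proof of Proposition 3

*Step 1: convexity.* Let $g_i=v_i^\top M_{B_i}\beta_i\in\mathcal F_{\kappa_1}$ and $\sum_i|\lambda_i|\le1$. Then $\sum_i\lambda_ig_i$ is realized by
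$$B=\bigoplus_iB_i,\qquad\beta=\bigoplus_i|\lambda_i|^{1/2}\beta_i,\qquad v=\bigoplus_i\operatorname{sign}(\lambda_i)|\lambda_i|^{1/2}v_i.$$
So $\overline{\mathcal F}_{\kappa_1}$ is closed, convex and symmetric. It is therefore stable under integration against signed measures of total variation at most one.

In particular, for any random $B$ with $I\preceq B\preceq\kappa_1I$, independent of $\Theta$, it contains the function
$$q\mapsto\frac1p\,\mathbb E\operatorname{tr}\{M_B(q)B^{-1}\}=\frac1p\,\mathbb E\operatorname{tr}B_\Theta^-.\tag{3}$$
The choice $B=I$ gives the function $q$.

*Step 2: distance functions.* We use the limiting spectrum of two random projections (Wachter, 1980; Voiculescu, Dykema and Nica, 1992, Example 3.6.7; Collins, 2005). Let $D$ and $Q$ be independent orthogonal projections in $\mathbb R^p$, with $Q$ rotation invariant. Suppose that their ranks divided by $p$ tend to $q$ and $\nu$. The Stieltjes transform of the limiting law of $DQD$ gives, for $s>0$,
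$$\frac1p\,\mathbb E\operatorname{tr}(I+DQD/s)^{-1}\to\frac{s+2-q-\nu+\sqrt{s^2+2(q+\nu-2q\nu)s+(q-\nu)^2}}{2(s+1)}.\tag{4}$$

Given $\zeta\in E_{\kappa_2}\setminus E_{\kappa_1}$, define $s$ and $\nu$ by
$$s+\nu=|\zeta|,\qquad s+1-\nu=|1-\zeta|.$$
Then $\nu\in[0,1]$ and $1/(\kappa_1-1)\le s\le C$. The radicand in (4) equals $|q-\zeta|^2$, because both are monic quadratics in $q$ and they agree at $0$ and $1$.

Take $B=I+Q/s$, and let $D$ be the coordinate projection onto $\Theta$. Then $I\preceq B\preceq\kappa_1I$ and
$$\operatorname{tr}B_\Theta^-=\operatorname{tr}(I+DQD/s)^{-1}-(p-|\Theta|).$$
So (3) converges pointwise to
$$\frac{|q-\zeta|-|\zeta|+(2s+1)q}{2(s+1)}.$$
Subtracting a multiple of the function $q$, we obtain
$$c\,(|q-\zeta|-|\zeta|)\in\overline{\mathcal F}_{\kappa_1}\qquad\text{for all }\zeta\in E_{\kappa_2}\setminus E_{\kappa_1}.\tag{5}$$

*Step 3: superposition.* The distance function is the fundamental solution of the bi-Laplacian in $\mathbb R^3$, in the sense that $\nabla^4\|x\|=-8\pi\delta_0$. We therefore rotate the ellipses about the real axis. With $e_1=(1,0,0)$, put
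$$V_i=\{x\in\mathbb R^3:\|x\|+\|x-e_1\|<\ell_{\kappa_i}\},\qquad i=1,2.$$
The distance $t$ from $V_1$ to the complement of $V_2$ is at least $(\ell_{\kappa_2}-\ell_{\kappa_1})/2\ge c(\kappa_1-\kappa_2)$.

The function $U(x)=\operatorname{Re}f(x_1+ix_2)$ is harmonic and bounded by one on $V_2$. Choose a smooth cutoff $\chi$ that equals one on $V_1$, is supported within distance $t/2$ of $V_1$, and has derivatives of order $j\le4$ bounded by $Ct^{-j}$. Then $\nabla^4(\chi U)$ vanishes on $V_1$, and Cauchy's estimates bound it by $Ct^{-4}$. Since $U(qe_1)=f(q)$ and $f(0)=0$,
$$f(q)=-\frac1{8\pi}\int_{V_2\setminus V_1}(\|x-qe_1\|-\|x\|)\,\nabla^4(\chi U)(x)\,dx,\qquad q\in[0,1].$$
Here $\|x-qe_1\|=|q-\zeta|$ for $\zeta=x_1+i(x_2^2+x_3^2)^{1/2}\in E_{\kappa_2}\setminus E_{\kappa_1}$. The claim follows from (5) and Step 1. ∎

### A.4 Proof of Proposition 4

We construct a prior under which $\beta^{(0)}$ is far from the span of the source fits. We then show that this distance bounds the error of every estimator from below. Limits are taken as $p\to\infty$ with $g$, $K$, $h$ and the $q_k$ fixed, and they are uniform in the sample sizes.

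Two standard facts are used.

**(G1)** An $n\times d$ standard Gaussian matrix with $n\ge d$ has all its singular values within $\sqrt d+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Consequently, if a $p\times K$ matrix $Z$ has independent centered Gaussian columns with covariances $\preceq CI$, then $\mathbb E\|Z\|^4\le C(p+K)^2$. To see this, add independent Gaussian columns to make the covariances equal, and use Jensen's inequality.

**(G2)** If $W$ is a $d\times d$ Wishart matrix with $n\ge d$ degrees of freedom and scale $\Sigma$, then $x^\top\Sigma^{-1}x/x^\top W^{-1}x\sim\chi^2_{n-d+1}$ for fixed $x\ne0$ (Muirhead, 1982, Theorem 3.2.12).

*Step 1: the prior.* Write $g=v_*^\top M_{B_*}\beta_*$, with $B_*\in\mathcal B_{\kappa_1}$ of size $p_*$. Let $N=\lfloor p/(p_*+2)\rfloor$. Divide the coordinates into three blocks, of sizes $Np_*$, $N$ and $N$, and a remainder.

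Let $B_0=(I_N\otimes B_*)\oplus I$. Let $\bar\beta$ and $\bar v$ consist of $N$ copies of $\beta_*/\sqrt N$ and $v_*/\sqrt N$ on the first block. Let $\iota_2$ and $\iota_3$ be the indicator vectors of the second and third blocks, divided by $\sqrt N$.

Set $s_k=g(q_k)/q_k$ if $h\ge K^{-1/2}$, and $s_k=0$ otherwise. Put $g_k=g(q_k)-q_ks_k$. In both cases,
$$|s_k|\le h/a,\qquad\sum_kg_k^2\le1.$$
With $c_1=a/(2\kappa)$, define
$$\mu_0=\bar\beta+\iota_2,\qquad\mu_k=\mu_0-s_k\iota_3\quad(k\ge1),\qquad\gamma_k=c_1B_0\mu_k\quad(k\ge0).$$
To each $B\in\mathcal B_\kappa$ associate the model with identity design covariances and
$$\beta^{(0)}=B^{-1}\gamma_0,\qquad\theta^{(k)}=B_{\Theta_k}^-\gamma_k.$$
It satisfies Condition 3, because $\|\beta^{(0)}\|\le\sqrt2c_1\kappa\le1$ and $\|\delta^{(k)}\|\le\sqrt\kappa\,c_1|s_k|\le h$.

Let $B=B_0^{1/2}WB_0^{1/2}$. Choose $\varsigma=c(\kappa-\kappa_1)\le1/4$ so that $\|W-I\|\le2\varsigma$ implies $B\in\mathcal B_\kappa$. Put $L=\lceil25/\varsigma^2\rceil$. Let $\pi_0$ be the density of $B$ when $LpW$ is standard Wishart with $Lp$ degrees of freedom.

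Our prior is $\pi\propto\vartheta^2\pi_0$, where
$$\vartheta(B)=\min\{1,(2-\|W-I\|/\varsigma)_+\}.$$
It is Lipschitz and supported in $\mathcal B_\kappa$. By (G1), $\pi_0(\vartheta=1)\to1$, so the total variation distance between $\pi$ and $\pi_0$ tends to zero.

For the trace inner product,
$$\nabla\log\pi=\tfrac12(Lp-p-1)B^{-1}-\tfrac12LpB_0^{-1}+2\nabla\vartheta/\vartheta.$$
Since $\vartheta$ has Lipschitz constant at most $\sqrt\kappa/\varsigma$, for large $p$ we have
$$\mathbb E_\pi\|\nabla\log\pi\|^2\le Cp^2/\varsigma^4.\tag{6}$$

From now on, probabilities refer to the joint law of $B\sim\pi$ and the data. Let $X_k$ and $\epsilon_k$ be the design matrix and error vector in domain $k$. Let $\mathcal E$ be the event that every source matrix $X_k^\top X_k/n_k$, restricted to $\Theta_k$, has spectrum in $[1/20,4]$. By (G1) and $n_k>2p$, we have $\mathbb P(\mathcal E)\to1$.

*Step 2: distance from the span.* Let $\Pi$ be the orthogonal projection onto $\{\widehat\theta^{(1)},\dots,\widehat\theta^{(K)}\}^\perp$, and let $r=\Pi\beta^{(0)}$. We claim that
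$$\mathbb P(\|r\|\ge\eta)\to1\qquad\text{for }\eta=c\,g(1).\tag{7}$$

Let $x$ depend only on the feature sets, with $\|x\|=O_p(1)$. Apply (G2) under $\pi_0$ to $B$ and to its principal submatrices, and polarize. On $\mathcal E$, the conditional variance of $x^\top\xi_k$ is at most $20\|x\|^2/n_k$. We obtain
$$x^\top\beta^{(0)}=\frac{c_1L}{L-1}\,x^\top\mu_0+o_p(1),\qquad x^\top\widehat\theta^{(k)}=\frac{c_1L}{L-q_k}\,x^\top P_{B_0}^{(k)}\mu_k+o_p(1).\tag{8}$$

For $l\in[K]$, let $x_l$ be supported on the second block, with entries
$$\frac{\mathbb 1\{j\in\Theta_l\}-q_l}{\sqrt N\,q_l(1-q_l)}.$$
The law of large numbers gives, in probability,
$$\bar v^\top P_{B_0}^{(k)}\mu_k\to g(q_k),\qquad\iota_3^\top P_{B_0}^{(k)}\mu_k\to-q_ks_k,\qquad x_l^\top P_{B_0}^{(k)}\mu_k\to\mathbb 1\{k=l\},$$
$$x_l^\top\mu_0\to0,\qquad x_l^\top x_k\to\frac{\mathbb 1\{k=l\}}{q_l(1-q_l)}.$$
Also $\bar v^\top\mu_0=g(1)$ and $\iota_3^\top\mu_0=0$.

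Put $\psi=\bar v+\iota_3-\sum_lg_lx_l$. By (8) and these limits,
$$\|\psi\|^2\le2+\frac1{a(1-b)}+o_p(1),\qquad\psi^\top\widehat\theta^{(k)}=o_p(1),\qquad\psi^\top\beta^{(0)}\ge c_1g(1)+o_p(1).$$

Write $\beta^{(0)}-r=\sum_k\lambda_k\widehat\theta^{(k)}$. This vector has norm at most one, and the matrix $(x_l^\top\widehat\theta^{(k)})_{l,k}$ converges to an invertible diagonal matrix. Hence $\lambda_k=O_p(1)$. It follows that $\psi^\top r\ge c_1g(1)+o_p(1)$, which proves (7).

*Step 3: the score in directions that annihilate the source fits.* Fix the data, and hence $\Pi$. Differentiate in $B$ along a symmetric matrix $\Delta=\Pi\Delta\Pi$. Since $\Delta\widehat\theta^{(k)}=0$,
$$\partial_\Delta\theta^{(k)}=-B_{\Theta_k}^-\Delta\theta^{(k)}=B_{\Theta_k}^-\Delta\xi_k,\qquad\partial_\Delta\beta^{(0)}=-B^{-1}\Delta r.\tag{9}$$
The factor $\xi_k$ is what keeps the score bounded as $n_k$ grows.

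Let $\mathcal L$ be the likelihood. By (9), $\partial_\Delta\log(\pi\mathcal L)=\operatorname{tr}(\mathsf S\Delta)$, where
$$\mathsf S=\nabla\log\pi+\operatorname{sym}(Z_1Z_2^\top)-\operatorname{sym}(B^{-1}X_0^\top\epsilon_0\,r^\top).$$
The $k$-th columns of $Z_1$ and $Z_2$ are $n_k^{-1/2}B_{\Theta_k}^-X_k^\top\epsilon_k$ and $n_k^{1/2}\xi_k$.

Condition on $B$, the feature sets and the designs. On $\mathcal E$, the matrices $Z_1$ and $Z_2$ each have independent centered Gaussian columns, with covariances at most $4\kappa I$ and $20I$. By (G1) and the Cauchy–Schwarz inequality, $\mathbb E\,\mathbb 1_{\mathcal E}\|Z_1Z_2^\top\|^2\le Cp^2$ for $p\ge K$.

Put
$$\phi=\frac{r}{\|r\|^2+\eta^2},\qquad\text{so that}\qquad\|\phi\|\le\frac1{2\eta},\quad\|r\|\|\phi\|\le1.$$
Using (6) and $\mathbb E\|X_0^\top\epsilon_0\|^2=n_0p$, we get
$$\mathbb E\,\mathbb 1_{\mathcal E}\|\mathsf S\phi\|^2\le C\Big(\frac{p^2}{\varsigma^4\eta^2}+n_0p\Big).\tag{10}$$

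*Step 4: integration by parts.* We adapt the proof of the van Trees inequality (Gill and Levit, 1995) to directions that depend on the data.

Let $\widehat\beta$ be any estimator. Projection onto the unit ball does not increase its loss, so assume $\|\widehat\beta\|\le1$. Put $e=\Pi(\beta^{(0)}-\widehat\beta)$ and $A=\Pi B^{-1}\Pi$. Let $H$ be the Jacobian of $r\mapsto\phi$, which satisfies $\|H\|\le(\|r\|^2+\eta^2)^{-1}$.

Take coordinates in an orthonormal basis $(o_i)$ of the range of $\Pi$, and let $\partial_{ij}$ be the derivative along $\operatorname{sym}(o_io_j^\top)$. By (9),
$$\partial_{ij}e_i=-\tfrac12(A_{ii}r_j+A_{ij}r_i),\qquad\partial_{ij}\phi_j=-\tfrac12\{(HA)_{ji}r_j+(HA)_{jj}r_i\}.$$

For fixed data, $e_i\phi_j\pi\mathcal L$ is a compactly supported Lipschitz function of $B$. Thus $\int\partial_{ij}(e_i\phi_j\pi\mathcal L)\,dB=0$. Sum over $i,j$ and integrate over the data in $\mathcal E$, which (10) permits. This gives
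$$2\,\mathbb E\,\mathbb 1_{\mathcal E}\,e^\top\mathsf S\phi=\mathbb E\,\mathbb 1_{\mathcal E}\big\{\operatorname{tr}(A)\,r^\top\phi+r^\top A\phi+r^\top HAe+\operatorname{tr}(HA)\,e^\top r\big\}.$$

The first two terms in braces are nonnegative. When $\|r\|\ge\eta$, the first is at least $(p-K)/(2\sqrt\kappa)$. The last two are together at most $Cp\|e\|/\eta$ in absolute value. By (7), (10) and the Cauchy–Schwarz inequality, for large $p$,
$$cp\le(\mathbb E\|e\|^2)^{1/2}\Big(\frac p{\varsigma^2\eta}+\sqrt{n_0p}\Big).$$
Since $\|e\|\le\|\widehat\beta-\beta^{(0)}\|$, the Bayes risk is at least $c\min\{\varsigma^4\eta^2,p/n_0\}$. ∎

### A.5 Proofs of Theorems 2–4

*Proof of Theorem 2.* Put $\kappa_2=\kappa-(\kappa-1)/(2\Lambda)$ and $\kappa_1=(\kappa+\kappa_2)/2$. By Lemma A.2 and (2), there is $f\in\mathcal H_{\kappa_2}$ with $|f|\le\tau$ on $[a,b]$ and $f(1)\ge c\tau^\alpha$.

By Proposition 3, $c\Lambda^{-4}f\in\overline{\mathcal F}_{\kappa_1}$, and we may take $c\le1/2$. Approximating this function at $q_1,\dots,q_K$ and $1$ gives $g\in\mathcal F_{\kappa_1}$ with
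$$\max_k|g(q_k)|\le\tau,\qquad g(1)\ge c\Lambda^{-4}\tau^\alpha.$$
Now apply Proposition 4. ∎

*Proof of Theorem 3.* Let $z_1,\dots,z_m\in[a,b]$ include all values of the $q_k$. Put $\kappa_2=(1+\kappa)/2$ and $\kappa_1=(\kappa+\kappa_2)/2$. The polynomial
$$f(z)=\ell_{\kappa_2}^{-m-1}\,z\prod_{l=1}^m(z-z_l)$$
belongs to $\mathcal H_{\kappa_2}$, vanishes at every $q_k$, and has $f(1)\ge e^{-Cm}$. Apply Propositions 3 and 4 as before. ∎

*Proof of Theorem 4.* Here $\theta^{(k)}=P_B^{(k)}\beta^{(k)}$, so $\|\delta^{(k)}\|\le\sqrt\kappa\,h$. The reduced-model error is Gaussian and independent of the observed covariates. Its variance is
$$\sigma_k^2=1+(\beta^{(k)})^\top B\beta^{(k)}-(\theta^{(k)})^\top B\theta^{(k)}\in[1,C].$$
The proof of Theorem 1 therefore applies with different constants.

For the lower bounds it suffices to prove Proposition 4 in this experiment. Use the same prior with $\beta^{(k)}=B^{-1}\gamma_k$, which satisfies $\|\beta^{(k)}-\beta^{(0)}\|\le h$. Let $\mathcal E$ be the whole sample space.

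The least squares error has a multivariate $t$ law. Given $B$ and the feature sets, we can write
$$\xi_k=\sigma_kz_k/\sqrt{\upsilon_k},\qquad z_k\sim N(0,B_{\Theta_k}^-),\qquad\upsilon_k\sim\chi^2_{n_k-|\Theta_k|+1},$$
with all these variables independent. In particular $x^\top\xi_k=o_p(1)$, so Step 2 is unchanged.

Reveal the $\upsilon_k$ to the estimator, which can only lower the Bayes risk. Up to terms free of $B$, the log-likelihood of source $k$ is
$$\tfrac12\log\det B_{\Theta_k,\Theta_k}-\tfrac12|\Theta_k|\log\sigma_k^2-\frac{\upsilon_k}{2\sigma_k^2}\,\xi_k^\top B\xi_k.$$
By (9), $\partial_\Delta(\xi_k^\top B\xi_k)=-\xi_k^\top\Delta\xi_k$. The term $\operatorname{sym}(Z_1Z_2^\top)$ in $\mathsf S$ is thus replaced by
$$\frac12\sum_k\Big[B_{\Theta_k}^-+z_kz_k^\top+\frac{z_k^\top Bz_k-|\Theta_k|}{\sigma_k^2}\big\{\theta^{(k)}(\theta^{(k)})^\top-\beta^{(k)}(\beta^{(k)})^\top\big\}\Big].$$
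We have $z_k^\top Bz_k\sim\chi^2_{|\Theta_k|}$. By (G1), the root mean square of the norm of this sum is at most $C(K+p+K\sqrt p)$, which is at most $Cp$ for $p\ge K^2$.

The target covariates add $\frac12B^{-1}(X_0^\top X_0-n_0B)B^{-1}$ to $\mathsf S$. The root mean square of its norm is at most $Cp$, because $n_0\le p$. Finally, $\mathbb E\|X_0^\top\epsilon_0\|^2\le\sqrt\kappa\,n_0p$. Hence (10) holds, and Step 4 completes the proof. ∎

## References

Bach, F. (2020). On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835.

Bai, Z.-Z. (2010). Modulus-based matrix splitting iteration methods for linear complementarity problems. *Numer. Linear Algebra Appl.* 17, 917–933.

Cheng, C., Cheng, G. and Duchi, J. (2023). Collaboratively learning linear models with structured missing data. arXiv:2307.11947.

Collins, B. (2005). Product of random projections, Jacobi ensembles and universality problems arising from free probability. *Probab. Theory Related Fields* 133, 315–344.

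Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* 89, 1314–1328.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 297–331.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Kundu, P., Tang, R. and Chatterjee, N. (2019). Generalized meta-analysis for multiple regression models across studies with disparate covariate information. *Biometrika* 106, 567–585.

LeJeune, D., Javadi, H. and Baraniuk, R. G. (2020). The implicit regularization of ordinary least squares ensembles. *AISTATS*. arXiv:1910.04743.

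Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 60, 901–915.

Voiculescu, D. V., Dykema, K. J. and Nica, A. (1992). *Free Random Variables*. American Mathematical Society.

Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8, 937–957.

Zhao, R., Kundu, P., Saha, A. and Chatterjee, N. (2023). Heterogeneous transfer learning for building high-dimensional generalized linear models with disparate datasets. arXiv:2312.12786.

Zheng, Z., Huang, R. and Zhao, J. (2026). Transfer learning with heterogeneous feature spaces in linear regression. arXiv:2609.08526.
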